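# Combining lattice-structured hypothesis spaces: a threshold between two and three counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz, Kasprzik and Kötzing showed that a lattice class of height $h$ can be learned from equivalence queries with at most $h$ counterexamples, and that lattice classes can be composed. We ask whether, conversely, every class learnable with few counterexamples can be assembled from a few simple lattice classes. We allow arbitrary Boolean operations and do not require the components to be computable.

For two counterexamples the answer is yes: three lattice classes of height at most three suffice. For three counterexamples it is no. We construct a class of finite languages that is learnable with three counterexamples but is not contained in any Boolean combination of finitely many lattice classes of finite VC-dimension. For classes of at most $2^n$ languages over $\{0,1\}^n$ that are learnable with three counterexamples, and any fixed number $r\ge2$ of components, the VC-dimension needed in the worst case is $\Theta(n)$. For finite classes of bounded VC-dimension, the corresponding threshold lies between dimensions one and two.

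*Keywords:* Lattice classes, Query learning, VC-dimension

## 1. Introduction

A common way to explain why a class of languages can be learned is to exhibit structure in its hypothesis space. For learning from positive data [7], Heinz, Kasprzik and Kötzing [9] found that one structure accounts for many known results. In a *Lattice Class (LC)*, each word is mapped to an element of a semi-lattice, and the learner conjectures the join of the elements seen so far.

The lattice also governs other kinds of learning. Its height bounds the number of counterexamples needed in learning from equivalence queries [9, Theorem 6.4], and the Boolean lattices embedded in it determine the VC-dimension [9, Theorem 7.1]. Moreover, LCs can be used as modules: the element-wise intersection of two LCs is again an LC [9, Section 3].

We ask how far this explanation reaches. A single LC is easily seen to be insufficient (Example 2.4), so we allow any Boolean combination of several LCs. Such combinations preserve both finite VC-dimension and learnability with boundedly many counterexamples (for the latter, see [6]). One might therefore hope that every class with one of these properties is a combination of LCs with that property. We show the following, for LCs that need not be computable.

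(i) Every class learnable with two counterexamples is contained in the element-wise symmetric difference of three LCs of height at most three (Theorem 3.1).

(ii) Some class of finite languages is learnable with three counterexamples, but is not contained in any Boolean combination of finitely many LCs of finite VC-dimension. On suitable targets and distributions, such combinations err with probability arbitrarily close to $1/2$ (Corollary 6.3).

(iii) For fixed $r\ge 2$, expressing a class of at most $2^n$ subsets of $\{0,1\}^n$ with $r$ LCs can require VC-dimension $\Omega(n)$, even if three counterexamples suffice to learn it. Dimension $4n$ suffices for every class of this size (Corollary 6.4).

(iv) Every finite class of VC-dimension one can be expressed with two LCs of VC-dimension at most two. For finite classes of VC-dimension two, no fixed number of LCs of bounded VC-dimension suffices (Proposition 3.2 and Theorem 7.1).

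Related work in learning theory concerns intersection-closed classes. Helmbold, Sloan and Warmuth [10] learn nested differences of such classes. Rubinstein and Rubinstein [15] and Hanneke [8] study the least VC-dimension of an intersection-closed class containing a given class after a fixed relabeling. These are particular forms of Boolean combination.

The closest lower bounds come from model theory, where finite height corresponds to Srour's *equations* and finite VC-dimension of an LC to the *semi-equations* of Chernikov and Mennen [5]. Hrushovski and Srour [12] found a stable formula that is not a Boolean combination of equations; further examples appear in [14], and examples for semi-equations in [5]. These results exclude components that are *definable in a given structure*. That restriction matters: dense cyclic orders are not semi-equational, but become so when one constant is named [5]. Our bounds hold for arbitrary components, and we know of no earlier bound of this kind. From the colored pseudospace of [12,14] we borrow the idea of a coloring that is constant on each line up to one exceptional point, together with the observation that equations pass from typical points to exceptional ones.

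Section 2 fixes the definitions and Section 3 gives the upper bounds. Section 4 develops a criterion for lower bounds. Section 5 constructs the main example, which Section 6 analyzes. Finally, Section 7 treats VC-dimension two. No lattice theory beyond the definitions below is needed.

## 2. Definitions and basic properties

We let $\Sigma=\{0,1\}$; a *language* is a subset of $\Sigma^*$. Symmetric difference is denoted by $\triangle$, and the truth value of a statement by $\mathbf 1(\cdot)$. Bit vectors are ordered componentwise, and $|y|$ is the number of ones in $y$. Congruences are modulo 2. A class *shatters* a set of words if it cuts out every subset of that set. Its *VC-dimension* is the supremum of the sizes of shattered sets [4].

We use two standard estimates. First, if each of $N$ independent events has probability at most $\varepsilon$, then more than $2\varepsilon N$ of them occur with probability at most $e^{-2\varepsilon^2N}$ (Hoeffding [11]). Second, if $|U|=Q$, $\varphi:U^2\to[0,1]$, and $\pi$ is a uniformly random permutation of $U$, then

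$$\Pr\Big[\frac1Q\sum_{v}\varphi(v,\pi(v))<\frac1{Q^2}\sum_{v,v'}\varphi(v,v')-\varepsilon\Big]\le e^{-\varepsilon^2Q/8}.\tag{1}$$

This is Azuma's inequality [1] for the martingale exposing the values of $\pi$ one at a time. Its differences are at most 2, since a transposition changes the first sum by at most 2.

### 2.1. Lattice classes

**Definition 2.1** ([9]). Let $(V,\sqsubseteq)$ be an upper semi-lattice, and let $f:\Sigma^*\to V$ be such that each element of $V$ is a join of finitely many values of $f$. The languages $\{x\mid f(x)\sqsubseteq v\}$, $v\in V$, form a *Lattice Class*. Its *height* is the supremum of all $h$ such that it contains a chain $L_0\subsetneq\dots\subsetneq L_h$.

We assume that $V$ has a least element, the learner's initial hypothesis. Adding one raises the height and the VC-dimension by at most one. With this convention, a class is an LC iff each finite set $D$ of words has a least superset $\mathrm{cl}(D)$ in the class, and each member has this form.

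In [9], $f$ and the join must also be computable. Dropping this requirement strengthens our lower bounds. For finite classes of finite languages it does not affect our upper bounds, which then produce finite lattices with $f$ constant outside a finite set.

For a family $\mathcal F$ of languages, let $\mathcal F^\cap$ consist of all intersections of subfamilies, the empty intersection being $\Sigma^*$. A *staircase* of length $h$ in $\mathcal F$ consists of words $x_1,\dots,x_h$ and languages $F_1,\dots,F_h\in\mathcal F$ such that $x_j\notin F_j$ for all $j$, and $x_i\in F_j$ for $i<j$. Its words are distinct, and so are its languages.

**Lemma 2.2.** *If $\mathcal F$ has no staircase of length $h+1$, then $\mathcal F^\cap$ is an LC of height at most $h$.*

**Proof.** Given a chain $L_0\subsetneq\dots\subsetneq L_{h+1}$ in $\mathcal F^\cap$, choose $x_j\in L_j\setminus L_{j-1}$, and $F_j\in\mathcal F$ with $L_{j-1}\subseteq F_j$ and $x_j\notin F_j$. This is a staircase, so there is no such chain. Each finite set has a least superset in $\mathcal F^\cap$. Since chains are bounded, each member is the closure of a finite set. □

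### 2.2. Learning from equivalence queries

In an *equivalence query* [2], a learner proposes a language $H$. If $H$ differs from the target $L$, it receives an arbitrary *counterexample* from $H\triangle L$. A class is *learnable with $h$ counterexamples* iff some deterministic learner, for every target in the class, always proposes the target after at most $h$ counterexamples. The least such $h$ is the Littlestone dimension [13]. The learner is *proper* iff all its hypotheses belong to the class, as they do in [9].

### 2.3. Combining lattice classes

**Definition 2.3.** A *combination* of classes $\mathcal L_1,\dots,\mathcal L_r$ is a language

$$\{x\mid B(\mathbf 1(x\in E_1),\dots,\mathbf 1(x\in E_r))=1\},$$

where $E_j\in\mathcal L_j$ and $B:\{0,1\}^r\to\{0,1\}$. A class $\mathcal C$ is

- *$(r,d)$-decomposable* iff there are LCs $\mathcal L_1,\dots,\mathcal L_r$ of VC-dimension at most $d$ such that each $L\in\mathcal C$ is a combination of them;
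- *$\delta$-far from $(r,d)$-decomposable* iff, for all such LCs, there are $L\in\mathcal C$ and a distribution on words under which every combination disagrees with $L$ with probability at least $\delta$.

The function $B$ may depend on the language being expressed. A class that is $\delta$-far for some $\delta>0$ is not decomposable, and being $\delta$-far passes to superclasses.

**Example 2.4.** Let $X$ be a finite set of words. The class $\{X\setminus\{x\}\mid x\in X\}$ is learnable with one counterexample, by first proposing $X$. Every LC containing it shatters $X$. However, each of its languages is the difference of $X$ and a singleton, so two LCs of height at most two suffice to express it.

## 3. Simple examples of decomposable classes

The behavior in Example 2.4 persists up to two counterexamples.

**Theorem 3.1.** *Let $\mathcal C$ be learnable with two counterexamples. There are LCs $\mathcal L_1,\mathcal L_2,\mathcal L_3$ of height at most three such that each member of $\mathcal C$ has the form $E_1\triangle E_2\triangle E_3$ with $E_j\in\mathcal L_j$.*

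**Proof.** Let $H$ be the learner's first hypothesis. We may assume $H\subseteq\bigcup\mathcal C$. Put $\mathcal L_1=\{H\}^\cap$, and replace all targets and hypotheses by their symmetric differences with $H$. The first hypothesis is now $\emptyset$.

Let $\mathcal C_x=\{L\in\mathcal C\mid x\in L\}$. For all targets in $\mathcal C_x$, the word $x$ is a valid first counterexample. Depending on the next hypothesis, a word $y$ is a valid second counterexample either for all targets in $\mathcal C_x\cap\mathcal C_y$ or for all targets in $\mathcal C_x\setminus\mathcal C_y$. The third hypothesis must be correct, so one of these two sets has at most one member. By symmetry,

$$|\mathcal C_x\cap\mathcal C_y|\ge2\ \Longrightarrow\ |\mathcal C_x\triangle\mathcal C_y|\le2.\tag{2}$$

Among the sets $\mathcal C_x$ of size at least two, choose a maximal collection $\mathcal R$ whose distinct members share at most one element. If $|\mathcal C_x|\ge2$, choose $R_x\in\mathcal R$ sharing at least two elements with $\mathcal C_x$. Otherwise let $R_x=\emptyset$. By (2), $|R_x\triangle\mathcal C_x|\le2$ for all $x$. For $L\in\mathcal C$ put

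$$A_L=\{x\mid L\in R_x\},\qquad A'_L=\{x\mid L\in R_x\triangle\mathcal C_x\}.$$

Then $L=A_L\triangle A'_L$.

In a staircase of length four with languages $A_{L_1},\dots,A_{L_4}$, the sets $R_{x_1}$ and $R_{x_2}$ would share $L_3$ and $L_4$ but differ at $L_2$. This contradicts the choice of $\mathcal R$. The languages $A'_L$ have no staircase of length four either, since each word lies in at most two of them. Lemma 2.2 provides $\mathcal L_2$ and $\mathcal L_3$. □

The next observation reflects the known structure of classes of VC-dimension one [3].

**Proposition 3.2.** *Every finite class $\mathcal C$ of VC-dimension one is $(2,2)$-decomposable.*

**Proof.** Fix $H\in\mathcal C$ and let $\mathcal F=\{L\triangle H\mid L\in\mathcal C\}$. This family has VC-dimension one and contains $\emptyset$. If $\mathcal F^\cap$ shattered three words $x,y,z$, then $\mathcal F$ would cut out each two-element subset of them. Together with $\emptyset$, these languages would shatter $\{x,y\}$. Hence the LCs $\{H\}^\cap$ and $\mathcal F^\cap$ suffice. □

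Random masking gives an upper bound that makes no use of learnability.

**Proposition 3.3.** *For $n\ge1$, every class $\mathcal C$ of at most $2^n$ subsets of $\Sigma^n$ is $(2,4n)$-decomposable.*

**Proof.** Choose independent uniformly random sets $R_L\subseteq\Sigma^n$ for $L\in\mathcal C$. In each of the families $(R_L)$ and $(L\triangle R_L)$, the expected number of staircases of length $h=4n$ with all words in $\Sigma^n$ is at most

$$2^{2nh-h(h+1)/2}=2^{-2n}\le 1/4.$$

For some choice, neither family has such a staircase. Then neither has any staircase of length $4n+1$, since its first $4n$ words would lie in $\Sigma^n$. Lemma 2.2 gives two LCs of height at most $4n$. Finally, the VC-dimension of an LC is at most its height, because the closures of an increasing chain of subsets of a shattered set are distinct. □

## 4. Properties of combinations of lattice classes

The first lemma says that membership in an LC can be reconstructed from a small sample, with errors in one direction only. It is the usual leave-one-out argument for the closure algorithm (see [10]), with the roles of words and languages exchanged.

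**Lemma 4.1.** *Let $(E(c))_{c\in Z}$ be a non-empty finite family in an LC of VC-dimension at most $d$. For $D\subseteq Z$ put*

$$\langle D\rangle=\Big\{c\in Z\ \Big|\ E(c)\supseteq\bigcap_{c'\in D}E(c')\Big\}.$$

(i) *If $x\in E(c)$ for all $c\in D$, then $x\in E(c)$ for all $c\in\langle D\rangle$.*

(ii) *For any $A\subseteq Z$ and independent uniform $c_0,\dots,c_m\in Z$,*

$$\Pr\big[c_0\in A\setminus\langle A\cap\{c_1,\dots,c_m\}\rangle\big]\le\frac d{m+1}.$$

**Proof.** Item (i) is immediate. For (ii), fix $c_0,\dots,c_m$, and let $I$ be the set of $i$ with $c_i\in A\setminus\langle A\cap\{c_l\mid l\ne i\}\rangle$. For each $i\in I$ there is a word $y_i\notin E(c_i)$ that lies in $E(c_l)$ for all $l\in I\setminus\{i\}$.

For $J\subseteq I$ and $l\in I\setminus J$, the language $\mathrm{cl}(\{y_i\mid i\in J\})$ is contained in $E(c_l)$, and so omits $y_l$. Thus the $y_i$ are distinct and form a shattered set, whence $|I|\le d$. By symmetry, $\Pr[0\in I]\le d/(m+1)$. □

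Now fix $T\ge2$ and $d\ge1$. For the rest of the paper, put

$$\varepsilon=\frac1{16T^2},\qquad m=32T^3d,\qquad\text{so that}\qquad \frac{2Td}m=\varepsilon.\tag{3}$$

Let $(L_c)_{c\in C}$ be a finite family of subsets of a finite set $X$ of words. An *assignment* consists of LCs $\mathcal L_1,\dots,\mathcal L_{T-1}$ of VC-dimension at most $d$ and, for each index $c\in C$, languages $E_j(c)\in\mathcal L_j$ and a function $B_c:\{0,1\}^{T-1}\to\{0,1\}$. We write $\langle\cdot\rangle_j$ for the operation of Lemma 4.1 applied to the languages $E_j(c)$. We also put

$$\tau(x,c)=\big(\mathbf 1(x\in E_j(c))\big)_{1\le j<T},\qquad \psi_{c,t}(y)=\frac{|y|+\mathbf 1(B_c(y)\not\equiv t)}T.$$

The function $\psi_{c,t}$ takes values in $[0,1]$. It is monotone, since a strict increase of $y$ raises $|y|$ by at least one.

The next lemma turns alternation into a lower bound. Suppose that the correct label alternates along a sequence of distributions, while the bits of $\tau$ can essentially only be switched on. Then each alternation uses up one LC.

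**Lemma 4.2.** *Let $\mu_0,\dots,\mu_T$ be distributions on $X\times C$ such that*

(a) *for $0\le t\le T$, we have $\Pr_{\mu_t}[\mathbf 1(x\in L_c)\not\equiv t]\le1/(8T)$;*

(b) *for every assignment and $1\le t\le T$,*

$$\mathbb E_{\mu_t}\,\psi_{c,t}(\tau(x,c))\ge\mathbb E_{\mu_{t-1}}\,\psi_{c,t}(\tau(x,c))-4\varepsilon.$$

*Then, for $1\le r<T$, the class $\{L_c\mid c\in C\}$ is $\big(\frac12-\frac{2r+1}{4T}\big)$-far from $(r,d)$-decomposable.*

**Proof.** Let $\mu=\frac1{2T}\sum_{t=1}^T(\mu_{t-1}+\mu_t)$, and let $r$ LCs of VC-dimension at most $d$ be given. For each $c$ of positive mass, choose a combination with the least error for $L_c$ under $\mu(\cdot\mid c)$. For the other $c$, choose any combination. Extend these choices to an assignment by taking $\mathcal L_j=\{\emptyset,\Sigma^*\}$ and $E_j(c)=\emptyset$ for $j>r$, with $B_c$ ignoring the new arguments.

Put $\rho_t=\mathbb E_{\mu_t}|\tau|\in[0,r]$ and $p_t=\Pr_{\mu_t}[B_c(\tau)\not\equiv t]$. Multiplying (b) by $T$ gives

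$$\rho_t+p_t\ge\rho_{t-1}+1-p_{t-1}-\frac1{4T}.$$

Summing over $t$, we obtain $\sum_{t=1}^T(p_{t-1}+p_t)\ge T-r-\frac14$. By (a), the error under $\mu$ is at least

$$\frac{T-r-1/4}{2T}-\frac1{8T}=\frac12-\frac{2r+1}{4T}.$$

For some $c$, the error of the best combination under $\mu(\cdot\mid c)$ is at least this large. □

## 5. A complex example

We construct a class in which each word is associated with a grid of indices, and two words share at most one line of their grids. Two positive examples will then confine the target to a line.

With $m$ as in (3), put

$$k=2T,\qquad Q=m^5,\qquad P=4^m.$$

Let $K$ be the field with $P$ elements, and fix $U\subseteq K$ with $|U|=Q$. Let $e_1,\dots,e_k$ be the unit vectors of $K^k$. Define a bilinear map $g:K^k\times K^k\to K^{2k-2}$ by

$$g(\alpha,\beta)=\Big(\sum_{i-j=h}\alpha_i\beta_j\Big)_{0<|h|<k}.$$

**Lemma 5.1.** *For non-zero $\alpha$ and $\beta$, we have $g(\alpha,\beta)=0$ iff both are multiples of the same $e_i$.*

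**Proof.** The condition is clearly sufficient. Conversely, let $i$ be the last non-zero position of $\alpha$, and $j$ the first non-zero position of $\beta$. If $i\ne j$, then component $i-j$ of $g(\alpha,\beta)$ equals $\alpha_i\beta_j\ne0$. So $g(\alpha,\beta)=0$ forces $i=j$. In the same way, the first non-zero position of $\alpha$ is the last one of $\beta$. All four positions therefore coincide. □

Let

$$X=K^k\times K^{2k-2},\qquad C=U^k\times K^{2k-2},\qquad N=|X|=P^{3k-2}.$$

We identify $X$ with a set of words; nothing below depends on which one. For $x=(a,u)\in X$ and $b\in U^k$, put

$$c(x,b)=(b,\,u-g(a,b))\in C,\qquad \Gamma(x)=\{c(x,b)\mid b\in U^k\}.$$

A *line of $x$ in direction $i$* is a set of $Q$ indices $c(x,b)$ obtained by letting $b_i$ range over $U$ and fixing the other coordinates. A *line* is a line of some word.

**Lemma 5.2.** *We have the following.*

(i) *For $x\neq x'$, the set $\Gamma(x)\cap\Gamma(x')$ either has at most one element or is a line of both words.*

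(ii) *If $\Gamma(y)$ contains two elements of a line $\ell$, then $\ell$ is a line of $y$.*

(iii) *There are at most $kQ^{k-1}N/P$ lines.*

**Proof.** (i) Let $x=(a,u)$ and $x'=(a',u')$. The common indices correspond to the solutions $b\in U^k$ of $g(a-a',b)=u-u'$. Suppose there are two solutions. Then $a\ne a'$, since otherwise $x=x'$. By Lemma 5.1, $a-a'$ is a multiple of some $e_i$, and the kernel of $g(a-a',\cdot)$ is $Ke_i$. The common indices thus form a line in direction $i$.

(ii) Let $\ell$ be a line of $x$, where we may assume $x\neq y$. By (i), $\Gamma(x)\cap\Gamma(y)$ is a line of both words. It shares two elements with $\ell$, so it equals $\ell$.

(iii) Let $\ell$ be the line of $(a,u)$ in direction $i$ through $c((a,u),b)$. Since $g(e_i,e_i)=0$, it is also a line of each of the $P$ words $(a+se_i,\,u+g(se_i,b))$, $s\in K$. Each word has $kQ^{k-1}$ lines, and the bound follows. □

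**Definition 5.3.** Given permutations $\pi_{x,t}$ of $U$, for $x\in X$ and $1\le t\le T$, let

$$M^t_c=\{x\in X\mid c=c(x,b)\text{ for some }b\text{ with }b_{2t}=\pi_{x,t}(b_{2t-1})\},$$

$$L_c=M^1_c\triangle\dots\triangle M^T_c,\qquad\mathcal C_{T,d}=\{L_c\mid c\in C\}.$$

**Lemma 5.4.** *Let $\ell$ be a line and $y\in X$.*

(i) *For each $t$, the word $y$ lies in $M_c^t$ either for at most one $c\in\ell$ or for all $c\in\ell$.*

(ii) *The value $\mathbf 1(y\in L_c)$ is the same for all but at most one $c\in\ell$.*

**Proof.** If $\ell$ is not a line of $y$, then $|\Gamma(y)\cap\ell|\le1$ by Lemma 5.2(ii), and both claims follow. Otherwise, moving along $\ell$ changes one coordinate of $b$. Of the $T$ equations $b_{2t}=\pi_{y,t}(b_{2t-1})$, one holds exactly once on $\ell$ and the others are unaffected. □

**Theorem 5.5.** *For every choice of the permutations, we have the following.*

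(i) *$\mathcal C_{T,d}$ is contained in a class $\mathcal C^+_{T,d}$ of subsets of $X$ that is properly learnable with three counterexamples.*

(ii) *For each $t$, the class $\{M^t_c\mid c\in C\}^\cap$ is an LC of height at most four.*

**Proof.** (i) For a line $\ell$, let $H_\ell$ consist of the words that lie in $L_c$ for more than half of the $c\in\ell$. Form $\mathcal C^+_{T,d}$ by adding $\emptyset$, all singletons in $X$ and all $H_\ell$.

The learner proposes $\emptyset$. On counterexample $x$, it proposes $\{x\}$. Suppose it receives a second counterexample $x'$. Both words belong to the target. If the target is $L_c$, then $c\in\Gamma(x)\cap\Gamma(x')$. If the target is $H_\ell$, then $\Gamma(x)\cap\Gamma(x')=\ell$ by Lemma 5.2.

If this intersection is a single index $c$, the learner proposes $L_c$, which is correct. Otherwise the intersection is a line $\ell$, and the learner proposes $H_\ell$. By Lemma 5.4(ii), a third counterexample distinguishes $H_\ell$ from $L_c$ for only one $c\in\ell$. This determines the target.

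(ii) Suppose that $x_1,\dots,x_5$ and $M^t_{c_1},\dots,M^t_{c_5}$ form a staircase. The distinct indices $c_3,c_4,c_5$ lie in $\Gamma(x_1)\cap\Gamma(x_2)$, which is therefore a line. Since $x_3\in M^t_{c_4}\cap M^t_{c_5}$, Lemma 5.4(i) gives $x_3\in M^t_{c_3}$, a contradiction. Now apply Lemma 2.2. □

## 6. Query learning beyond LCs

By Theorem 5.5, $T$ LCs of height at most four suffice for $\mathcal C_{T,d}$. Our main theorem shows that fewer LCs do not suffice, even when they may have VC-dimension $d$.

**Theorem 6.1.** *For all $T\ge2$ and $d\ge1$, the permutations can be chosen so that, for all $1\le r<T$, the class $\mathcal C_{T,d}$ is $\big(\frac12-\frac{2r+1}{4T}\big)$-far from $(r,d)$-decomposable.*

The difficulty is that the LCs are chosen after the permutations. We overcome it by describing each assignment approximately through tables attached to the lines. Each line is shared by many words, so these tables contain far fewer than $N$ bits. They cannot be tailored to the permutations of more than a small fraction of the words.

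A *sketch* consists of

- a sequence $s'_1,\dots,s'_m\in U$;
- a function $B_c:\{0,1\}^{T-1}\to\{0,1\}$ for each $c\in C$, which determines the functions $\psi_{c,t}$;
- a set $S(\ell,j,I)\subseteq\ell$ for each line $\ell$, each $1\le j<T$ and each $I\subseteq\{1,\dots,m\}$.

A *$t$-plane* $\Pi$ is a choice of values in $U$ for all coordinates of $b$ other than $2t-1$ and $2t$. Given $x$ and $\Pi$, write $c[v,v']$ for $c(x,b)$, where $b$ extends $\Pi$ by $b_{2t-1}=v$ and $b_{2t}=v'$. The sets $c[U,v']$ and $c[v,U]$ are lines.

Given also a sketch and an array $Y=(Y_j(i,l))$ of $(T-1)m^2$ bits, we look up the tables first in one direction and then in the other:

$$G_{j,l}=S\big(c[U,s'_l],\,j,\,\{i\mid Y_j(i,l)=1\}\big),$$

$$\sigma_j(v,v')=\mathbf 1\Big(c[v,v']\in S\big(c[v,U],\,j,\,\{l\mid c[v,s'_l]\in G_{j,l}\}\big)\Big).\tag{4}$$

Let $\sigma=(\sigma_j)_j$ and $\varphi(v,v')=\psi_{c[v,v'],t}(\sigma(v,v'))$. Call $x$ *bad* for the sketch iff, for some $t$, $\Pi$ and $Y$, the average of $\varphi$ over the graph of $\pi_{x,t}$ falls more than $\varepsilon$ below its average over $U^2$.

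**Lemma 6.2.** *The permutations can be chosen so that every sketch has at most $2\varepsilon N$ bad words.*

**Proof.** Choose all permutations independently and uniformly, and fix a sketch. The functions $\varphi$ do not depend on the permutations. By (1), a given word is bad with probability at most

$$T\,Q^k\,2^{Tm^2}e^{-\varepsilon^2Q/8}\le\varepsilon.$$

To check the inequality, note that $\varepsilon\ge4/m$, so that $\varepsilon^2Q/8\ge2m^3$, whereas

$$\ln(T/\varepsilon)+k\ln Q+Tm^2\ln2\le m+m^2+m^3\le2m^3.$$

Whether $x$ is bad depends only on its own permutations. By Hoeffding's inequality, more than $2\varepsilon N$ words are bad with probability at most $e^{-2\varepsilon^2N}$.

It remains to count sketches. By Lemma 5.2(iii) and $|C|\le Q^kN/P$, the binary logarithm of their number is at most

$$m\log_2Q+2^TQ^k\frac NP+kT2^mQ^k\frac NP\ \le\ 3kT2^mQ^k\frac NP\ =\ 6T^2m^{10T}2^{-m}N.$$

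We have $6T^2/\varepsilon^2=1536T^6\le m^3$. Since $m\ge256$ and $T\le(m/32)^{1/3}$, we also have

$$(10T+3)\log_2m\le4m^{1/3}\log_2m\le m.$$

Hence there are at most $2^{\varepsilon^2N}$ sketches. The union bound completes the proof. □

**Proof of Theorem 6.1.** Fix permutations as in Lemma 6.2. Define $\mu_t$ as follows. Choose $x\in X$ uniformly, choose $b\in U^k$ uniformly subject to

$$b_{2i}=\pi_{x,i}(b_{2i-1})\qquad\text{for }1\le i\le t,$$

and output $(x,c(x,b))$. Each of the other $T-t$ equations holds with probability $1/Q$. Since $T/Q\le1/(8T)$, condition (a) of Lemma 4.2 holds.

For (b), fix an assignment and $1\le t\le T$. The pair consisting of $x$ and the $t$-plane $\Pi$ of $b$ has the same distribution under $\mu_{t-1}$ and $\mu_t$. Given this pair, $(b_{2t-1},b_{2t})$ is uniform on $U^2$ under $\mu_{t-1}$, and uniform on the graph of $\pi_{x,t}$ under $\mu_t$.

*The sketch.* Choose $s_1,\dots,s_m,s'_1,\dots,s'_m\in U$ independently and uniformly. The sketch uses the sequence $(s'_l)$ and the functions $B_c$ of the assignment. For a line $\ell$ in direction $2t-1$, let $S(\ell,j,I)=\langle D\rangle_j$, computed within $\ell$. Here $D$ consists of the elements of $\ell$ whose varying coordinate of $b$ is $s_i$ for some $i\in I$. For direction $2t$, do the same with $s'_i$ in place of $s_i$. For other directions, let $S(\ell,j,I)=\emptyset$. This one sketch serves all $x$ and $\Pi$.

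*The reconstruction.* Given $x$ and $\Pi$, take $Y_j(i,l)=\mathbf 1(x\in E_j(c[s_i,s'_l]))$. Let $\tau'(x,c[v,v'])$ be the resulting vector $\sigma(v,v')$ from (4). To compare it with $\tau$, put

$$\begin{aligned}
F_j&=\{(v,v')\mid x\in E_j(c[v,v'])\},\\
F'_j&=\{(v,v')\mid c[v,v']\in\langle\{c[s_i,v']\mid(s_i,v')\in F_j\}\rangle_j\},\\
F''_j&=\{(v,v')\mid c[v,v']\in\langle\{c[v,s'_l]\mid(v,s'_l)\in F'_j\}\rangle_j\}.
\end{aligned}$$

The closures are taken within $c[U,v']$ and $c[v,U]$, respectively. By construction, $\sigma_j$ is the indicator function of $F''_j$. Lemma 4.1(i) gives first $F'_j\subseteq F_j$ and then $F''_j\subseteq F_j$. Thus $\tau'\le\tau$ at every point.

By Lemma 4.1(ii), the expected density of $F_j\setminus F'_j$ in $U^2$ is at most $d/(m+1)$. The same holds for $F'_j\setminus F''_j$, because $F'_j$ does not depend on the sequence $(s'_l)$. Sum over $j$ and average over $(x,\Pi)$. By (3), we can fix the two sequences so that

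$$\Pr\nolimits_{\mu_{t-1}}[\tau'\ne\tau]\le\varepsilon.\tag{5}$$

*The comparison.* We now have

$$\mathbb E_{\mu_t}\psi_{c,t}(\tau)\ \ge\ \mathbb E_{\mu_t}\psi_{c,t}(\tau')\ \ge\ \mathbb E_{\mu_{t-1}}\psi_{c,t}(\tau')-3\varepsilon\ \ge\ \mathbb E_{\mu_{t-1}}\psi_{c,t}(\tau)-4\varepsilon.$$

The first step uses monotonicity. In the second, a word that is not bad loses at most $\varepsilon$, while the bad words have probability at most $2\varepsilon$ and lose at most 1. The third step uses (5). This proves (b), and Lemma 4.2 applies. □

**Corollary 6.3.** *There is a class of finite languages, properly learnable with three counterexamples by a computable learner, that is $\delta$-far from $(r,d)$-decomposable for all $r,d\ge1$ and all $\delta<1/2$.*

**Proof.** Take the union of the classes $\mathcal C^+_{T,d}$, letting the words of each begin with $0^T10^d1$. The condition in Lemma 6.2 is finite, so suitable permutations can be computed by exhaustive search. The first counterexample reveals $T$ and $d$, after which the learner continues as in Theorem 5.5. For given $r,d,\delta$, apply Theorem 6.1 with $T$ sufficiently large. □

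**Corollary 6.4.** *Let $r\ge2$ and $n\ge384(r+1)^4$. Let $d_r(n)$ be the least $d$ such that every class of at most $2^n$ subsets of $\Sigma^n$ that is learnable with three counterexamples is $(r,d)$-decomposable. Then*

$$\frac n{384(r+1)^4}<d_r(n)\le4n.$$

**Proof.** The upper bound follows from Proposition 3.3. For the lower bound, put $T=r+1$ and $d=\lfloor n/(384T^4)\rfloor$. Then

$$\log_2N=2m(6T-2)\le384T^4d\le n,$$

so we may take $X\subseteq\Sigma^n$. The class $\mathcal C_{T,d}$ has at most $|C|\le N\le 2^n$ members and is learnable with three counterexamples. By Theorem 6.1 it is $\frac1{4T}$-far from $(r,d)$-decomposable, whence $d_r(n)\ge d+1$. □

## 7. VC-dimension beyond LCs

A class learnable with three counterexamples has VC-dimension at most three. If we do not bound the number of counterexamples, an explicit construction brings the VC-dimension down to two. By Proposition 3.2, this is best possible for finite classes.

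**Theorem 7.1.** *For all $T\ge2$ and $d\ge1$, there is a finite class of finite languages of VC-dimension at most two that is $\big(\frac12-\frac{2r+1}{4T}\big)$-far from $(r,d)$-decomposable for all $1\le r<T$.*

**Proof.** Let $q\ge2^{Tm+1}/\varepsilon^2$ be a power of two, and put $q_T=q$ and $q_{t-1}=q_t^3$. We build a tree of depth $T$ in which each node $\nu$ of depth $t$ carries a set $C(\nu)$ of size $q_t$. The root carries the index set $C$. At a node $\nu$ of depth $t-1$, identify $C(\nu)$ with $\mathbb F_{q_t}^3$. Give $\nu$ one child for each affine line with a direction of the form $(1,s,s^2)$, and let the child carry that line.

The words are the leaves. For a leaf $x$, let $C_t(x)$ be the set carried by its ancestor of depth $t$. Put

$$\mathrm{depth}(x,c)=\max\{t\mid c\in C_t(x)\},\qquad L_c=\{x\mid\mathrm{depth}(x,c)\text{ is odd}\}.$$

*The VC-dimension.* Suppose that three distinct leaves $x,y,z$ are shattered. Let $\nu$, of depth $t$, be their deepest common ancestor. The lines $\lambda_x=C_{t+1}(x)$, $\lambda_y=C_{t+1}(y)$ and $\lambda_z=C_{t+1}(z)$ are not all equal.

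Say that $c$ *flips* $x$ iff $\mathrm{depth}(x,c)\not\equiv t$, and likewise for $y$ and $z$. An index outside $C(\nu)$ flips all three leaves or none. An index in $C(\nu)$ can flip a leaf only if it lies on that leaf's line. Shattering provides, for each pair of the leaves, an index flipping exactly that pair. Hence there are distinct points

$$c_{xy}\in\lambda_x\cap\lambda_y,\qquad c_{xz}\in\lambda_x\cap\lambda_z,\qquad c_{yz}\in\lambda_y\cap\lambda_z.$$

If two of the lines coincided, they would share two points with the third, and all three would be equal. So the lines form a triangle, and their directions are distinct and linearly dependent. This is impossible, since any three distinct vectors $(1,s,s^2)$ are linearly independent.

*The lower bound.* Let $\mu_t$ choose a uniform leaf $x$ and then a uniform $c\in C_t(x)$. Then $\mathrm{depth}(x,c)=t$ except with probability at most $q^{-2}$. This gives condition (a) of Lemma 4.2.

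For (b), fix an assignment and condition on the ancestor $\nu$ of $x$ of depth $t-1$. Under $\mu_{t-1}$, the index $c$ is uniform in $C(\nu)$ and independent of $x$. Under $\mu_t$, it is uniform on the line $\lambda=C_t(x)$, which belongs to a uniformly random child of $\nu$.

For $c_1,\dots,c_m\in C(\nu)$, let $\tau'(x,c)$ have the components

$$\mathbf 1\big(c\in\langle\{c_i\mid x\in E_j(c_i)\}\rangle_j\big),$$

with closures taken within $C(\nu)$. By Lemma 4.1 and (3), we have $\tau'\le\tau$, and the $c_i$ can be fixed so that $\Pr_{\mu_{t-1}}[\tau'\ne\tau\mid\nu]\le\varepsilon$. The function $c\mapsto\psi_{c,t}(\tau'(x,c))$ depends on $x$ through fewer than $Tm$ bits. It therefore belongs to a fixed set $\Phi$ of at most $2^{Tm}$ functions from $\mathbb F_{q_t}^3$ to $[0,1]$.

For $\varphi\in\Phi$, let $\varphi_\lambda$ be its average over $\lambda$ and $\bar\varphi$ its overall average. Averaging along the direction $(1,s,s^2)$ retains exactly the Fourier coefficients at those $\xi$ with $\xi\cdot(1,s,s^2)=0$. A non-zero $\xi$ satisfies this equation for at most two values of $s$. By Parseval's identity, $\mathbb E_\lambda(\varphi_\lambda-\bar\varphi)^2\le2/q_t\le2/q$. Hence

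$$\mathbb E_\lambda\max_{\varphi\in\Phi}|\varphi_\lambda-\bar\varphi|\le\sqrt{2^{Tm+1}/q}\le\varepsilon.$$

Averaging over $\nu$, we obtain

$$\mathbb E_{\mu_t}\psi_{c,t}(\tau)\ge\mathbb E_{\mu_t}\psi_{c,t}(\tau')\ge\mathbb E_{\mu_{t-1}}\psi_{c,t}(\tau')-\varepsilon\ge\mathbb E_{\mu_{t-1}}\psi_{c,t}(\tau)-2\varepsilon.$$

This proves (b), and Lemma 4.2 applies. □

## 8. Conclusions and outlook

Boolean combinations of lattice classes of small height account for every class learnable with two counterexamples. They do not account for every class learnable with three, even if bounded height is relaxed to bounded VC-dimension and only a weak approximation is required. The sufficient conditions for learnability in [9] therefore cannot be turned into characterizations by closing them under finite Boolean composition.

Several questions remain. The permutations in Theorem 6.1 are found by exhaustive search, and an explicit choice would be of interest. The bounds in Corollary 6.4 agree up to a constant factor for fixed $r$, but we do not know the correct dependence on $r$. Finally, we do not know whether the class in Corollary 6.3 can be chosen to have VC-dimension two.
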